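# A SHORT PROOF OF SIEGMUND'S LIMIT THEOREM FOR OPTIMAL STOPPING

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** Rewards $x_1, x_2, \dots$ are offered one at a time, and we may accept one of them on the basis of what has been seen so far. With a deadline, the best expected reward is found by backward induction. Without a deadline it need not be the limit of these finite-horizon values. Siegmund ([6], Theorem 3) showed that for every integrable reward sequence it can nevertheless be recovered from backward induction, if the rewards are suitably truncated. This note gives a short and elementary proof of his theorem.

To be precise, let $F_1\subset F_2\subset\cdots$ be sigma-algebras of events in a probability space, and let $x_n$ be $F_n$-measurable with $E|x_n|<\infty$. Put $x_\infty=\limsup x_n$. An *extended stopping variable* (extended sv) is a random variable $t$ with values in $\{1,2,\dots,\infty\}$ such that $(t=k)\in F_k$ for each finite $k$. Let $\bar C_n$ consist of the extended sv's $t\ge n$ with $Ex_t^-<\infty$, and let $C_n$ consist of those members of $\bar C_n$ which are finite almost surely. Define

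$$f_n=\operatorname*{ess\,sup}_{t\in C_n}E(x_t\mid F_n),\qquad \bar f_n=\operatorname*{ess\,sup}_{t\in \bar C_n}E(x_t\mid F_n),\qquad v_n=\sup_{t\in C_n}Ex_t .$$

The theorem says that $f_n=\bar f_n$, and expresses the common value both as a double limit and as a triple limit of finite-horizon values.

The proof in [6] starts from two theorems of Chow and Robbins [3]: the dynamic programming equation for $(f_n)$, with the identity $v_n=Ef_n$, and the convergence of backward induction when $E(\sup x_n^-)<\infty$. To these it adds a uniqueness lemma for the dynamic programming equation. That lemma is applied once for each limit formula, and its boundary condition at infinity is checked by martingale convergence. The treatment in the book [4] also rests on the martingale theory of $(f_n)$. Siegmund mentions another proof of his, of the triple limit only, which appears in [3] and which we have not seen.

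The proof in Section 2 uses none of these results. Its main observation is that when a stopping problem is approximated *from above* by finite-horizon problems, the optimal rules *decrease*. Being integer valued, they are eventually constant along each path, and Fatou's lemma applies directly to the rewards they collect. A single cycle of four inequalities then gives all the assertions together. Besides Fatou's lemma and monotone convergence, in their conditional forms, we need only the following standard fact.

(D) *An integrable random variable which is measurable with respect to the sigma-algebra generated by $\bigcup F_k$ is an $L^1$ limit of integrable random variables, each measurable with respect to some $F_k$.*

In Section 3 we note that several of the facts used in the original proof now follow from the theorem.

Some ingredients are old. Lemma 1 is the classical backward induction argument, going back to [1]. The approximating sequences and the final removal of the upper truncation are Siegmund's. Limits of finite-horizon optimal rules are familiar for the usual approximation from below, where the rules increase; see [4], and [5] for continuous time. Lemma 3 adapts the approximation of $\limsup x_n$ by stopped values due to Sudderth [7] and to Austin, Edgar and Ionescu Tulcea [2]. We have not found elsewhere the argument of Lemma 2, or the resulting proof of the theorem.

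**2. The basic theorem.** Relations between random variables are meant almost surely. As in [6], $A+$ is the condition $E(\sup x_k^+)<\infty$; it is used in intermediate steps and is not assumed in the theorem. For $N\ge1$ define

$$f_N^N=x_N,\qquad f_k^N=\max\bigl(x_k,E(f_{k+1}^N\mid F_k)\bigr)\qquad(k<N).$$

Under $A+$ the variable $m_N=\sup_{k\ge N}x_k$ is integrable, and we also define

$$\tilde f_N^N=E(m_N\mid F_N),\qquad \tilde f_k^N=\max\bigl(x_k,E(\tilde f_{k+1}^N\mid F_k)\bigr)\qquad(k<N).$$

Then

$$x_k\le f_k^N\le f_k^{N+1}\le \tilde f_k^{N+1}\le \tilde f_k^N\qquad(k\le N).\tag{1}$$

Indeed, for $k=N$ this follows from $\max(x_N,x_{N+1})\le\max(x_N,m_{N+1})=m_N$, and the recursion preserves order.

For $a<0<b$ put

$$x_k(a)=\max(x_k,a),\qquad x_k(b)=\min(x_k,b),\qquad x_k(a,b)=\max(x_k(b),a).$$

The symbols $f_n^N(a,b)$, $\tilde f_n^N(b)$, $\bar f_n(b)$, and so on refer to these truncated rewards. Each is nondecreasing in $a$ and $b$. Together with (1), this shows that the iterated limits below are monotone at every stage, and therefore exist.

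LEMMA 1. *Let $n\le N$, let $z$ be integrable, and put $g_N=E(z\mid F_N)$ and $g_k=\max(x_k,E(g_{k+1}\mid F_k))$ for $n\le k<N$. For an extended sv $t\ge n$, let $R=x_t$ on $(t<N)$ and $R=z$ on $(t\ge N)$. Then*

$$E(R\mid F_n)\le g_n .$$

*Equality holds if $t$ is the first $k$ with $n\le k<N$ and $x_k=g_k$, and $t=\infty$ when there is no such $k$.*

PROOF. We show for $k=N,\dots,n$ that $E(R\mid F_k)\le g_k$ on $(t\ge k)$, with equality for the special rule. For $k=N$ this is clear. For $k<N$, the induction hypothesis gives

$$E(R\mid F_k)=x_k\ \text{ on }(t=k),\qquad E(R\mid F_k)\le E(g_{k+1}\mid F_k)\ \text{ on }(t>k),$$

and both right sides are at most $g_k$. For the special rule the inequality is an equality, and each right side equals $g_k$ on the event indicated. ∎

LEMMA 2. *Under $A+$, for each $n$ there is a $\sigma\in\bar C_n$ such that $\lim_N\tilde f_n^N\le E(x_\sigma\mid F_n)$.*

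PROOF. For $N>n$ let

$$s_N=\text{first }k\text{ with }n\le k<N\text{ and }x_k=\tilde f_k^N\qquad(=\infty\text{ if there is none}).$$

Let $R_N=x_{s_N}$ on $(s_N<\infty)$ and $R_N=m_N$ on $(s_N=\infty)$. By Lemma 1, $\tilde f_n^N=E(R_N\mid F_n)$.

By (1), $x_k=\tilde f_k^N$ implies $x_k=\tilde f_k^{N+1}$. Hence $s_{N+1}\le s_N$, and along almost every path $s_N$ is eventually equal to the extended sv $\sigma=\min_N s_N$. On $(\sigma<\infty)$ we have $R_N=x_\sigma$ for all large $N$, while on $(\sigma=\infty)$ we have $R_N=m_N\to x_\infty$. Thus $R_N\to x_\sigma$. Since $R_N\le\sup x_k^+$, Fatou's lemma gives

$$x_n\le\lim_N\tilde f_n^N\le E(x_\sigma\mid F_n).$$

In particular $Ex_\sigma>-\infty$, so $\sigma\in\bar C_n$. ∎

LEMMA 3. *If $t\ge n$ is an extended sv with $E|x_t|<\infty$, and $\epsilon>0$, then there is a $u\in C_n$ such that $E(x_t-x_u)^+\le2\epsilon$.*

PROOF. By (D), for $j=1,2,\dots$ there are $k_j\ge n$ and an $F_{k_j}$-measurable $y_j$ with $E|y_j-x_t|\le\epsilon2^{-j}$. Put $d=\sum_j|y_j-x_t|$. Then $Ed\le\epsilon$, and so $y_j\to x_t$. Define

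$$u_j=\text{first }k\ge k_j\text{ with }x_k>y_j-\epsilon\qquad(=\infty\text{ if there is none}),$$

and let $u=\min(t,u_1,u_2,\dots)$. This is an extended sv, and $u\ge n$.

On $(t=\infty)$ some $j$ satisfies $y_j-\epsilon<x_t=\limsup x_k$, and for that $j$ we have $u_j<\infty$. Hence $u$ is finite. Whether $u=t$ or $u=u_j$, we have $x_u\ge x_t-d-\epsilon$. This gives both $Ex_u^-<\infty$ and the stated bound. ∎

THEOREM (Siegmund). *Suppose only that $E|x_k|<\infty$ for all $k$. Then for every $n$*

(a) $\quad f_n=\bar f_n=\lim_{b\to\infty}\lim_{N\to\infty}\tilde f_n^N(b)$,

(b) $\quad f_n=\lim_{b\to\infty}\lim_{a\to-\infty}\lim_{N\to\infty}f_n^N(a,b)$.

PROOF. We first show that under $A+$

$$f_n\ \le\ \lim_{a\to-\infty}\lim_{N\to\infty}f_n^N(a)\ \le\ \lim_{N\to\infty}\tilde f_n^N\ \le\ \bar f_n\ \le\ f_n .\tag{2}$$

*First inequality.* Let $t\in C_n$. Lemma 1, applied to the rewards $x_k(a)$ with $z=x_N(a)$, gives $E(x_{\min(t,N)}(a)\mid F_n)\le f_n^N(a)$. Since $t$ is finite and these rewards are bounded below, Fatou's lemma yields $E(x_t\mid F_n)\le\lim_Nf_n^N(a)$.

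*Second inequality.* By (1), $\lim_Mf_n^M(a)\le\tilde f_n^N(a)$ for each $N\ge n$. For fixed $N$, the right side is built from $x_n(a),\dots,x_{N-1}(a)$ and $\max(m_N,a)$ by finitely many maxima and conditional expectations. By monotone convergence it decreases to $\tilde f_n^N$ as $a\to-\infty$. Now let $N\to\infty$.

*Third inequality.* This is Lemma 2.

*Fourth inequality.* If $t\in\bar C_n$, then $x_t$ is integrable by $A+$. With $u$ as in Lemma 3,

$$E(x_t\mid F_n)-f_n\le E\bigl((x_t-x_u)^+\mid F_n\bigr).$$

The right side is nonnegative and has expectation at most $2\epsilon$. As $\epsilon$ is arbitrary, $E(x_t\mid F_n)\le f_n$. This proves (2).

Now drop the assumption $A+$. The rewards $x_k(b)$ satisfy it, so (2) gives

$$f_n(b)=\bar f_n(b)=\lim_N\tilde f_n^N(b)=\lim_a\lim_Nf_n^N(a,b).$$

For every extended sv $t$, the reward collected from the truncated sequence is $x_t(b)=\min(x_t,b)$, which has the same negative part as $x_t$. Thus truncation at $b$ leaves $C_n$ and $\bar C_n$ unchanged. For $t$ in either class, $E(x_t(b)\mid F_n)\uparrow E(x_t\mid F_n)$ as $b\to\infty$. Hence $f_n(b)\uparrow f_n$ and $\bar f_n(b)\uparrow\bar f_n$, and (a) and (b) follow. ∎

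COROLLARY. $v_n=Ef_n=\lim_b\lim_NE\tilde f_n^N(b)=\lim_b\lim_a\lim_NEf_n^N(a,b)$.

PROOF. Clearly $v_n\le Ef_n$. Applying (2) and Lemmas 2 and 3 to the rewards $x_k(b)$, we obtain $\sigma\in\bar C_n$ and $u\in C_n$ with

$$Ef_n(b)\le Ex_\sigma(b)\le Ex_u(b)+2\epsilon\le v_n+2\epsilon .$$

Letting $\epsilon\to0$ and $b\to\infty$ gives $Ef_n\le v_n$. The limits in the theorem are monotone, and their terms lie between $-x_n^-$ and $b$, so they commute with expectation. ∎

**3. Comments.** Nothing in this section is needed above.

*The dynamic programming equation.* Let $N\to\infty$ and then $b\to\infty$ in the recursion for $\tilde f_k^N(b)$. By monotone convergence and part (a),

$$f_k=\max\bigl(x_k,E(f_{k+1}\mid F_k)\bigr).$$

Together with the corollary, this is Theorem 1 of [6].

*Optimal rules.* Assume $A+$. By (2), the rule $\sigma$ of Lemma 2 satisfies $E(x_\sigma\mid F_n)=\bar f_n$, so the proof has constructed an optimal extended rule.

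Take $n=1$, and let $s$ be the first $k$ with $x_k=f_k$, or $\infty$ if there is none. Since $x_k\le f_k\le\tilde f_k^N$, we have $s\le\sigma$. Hence $E(x_\sigma\mid F_k)\le\bar f_k=x_k$ on $(s=k)$, and $x_\sigma=x_s$ on $(s=\infty)$. It follows that $Ex_s\ge Ex_\sigma$, so $s$ is also optimal in $\bar C_1$. This is Theorem 4 of [6].

*Martingale convergence.* Let $y$ be bounded and let $x_k=E(y\mid F_k)$. Every finite $t$ has $Ex_t=Ey$, so $v_1=Ey$. Taking $t\equiv\infty$ in the definition of $\bar f_1=f_1$ gives $E(\limsup x_k)\le Ey$. The same argument for $-y$ gives $E(\liminf x_k)\ge Ey$. Hence $E(y\mid F_k)$ converges almost surely. The bounded case of the convergence theorem used in [6] is thus a consequence of the present proof, as it is of the approach in [2].
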